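# Identification from a Single Spell at the Zero Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** I ask how much identifying power the zero lower bound retains when the economy visits it only a few times, however long it stays. The setting is the stable Gaussian censored and kinked SVAR of Mavroeidis (2021), with a finite but unknown lag order and a known, gradually moving bound. With a fixed number of long spells, the kink coefficient that identifies monetary policy can be learned if and only if an integer index of the model is negative. Otherwise its sharp identified set is a line segment, and there are models with different kinks whose Kullback–Leibler divergence is of the order of the number of spells, whatever their length. In a bivariate model in which the bound raises volatility at every frequency, not even the sign of the kink can be learned. With three or more variables and generic dynamics, one long spell is enough.

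## 1. Introduction

Mavroeidis (2021) showed that the zero lower bound (ZLB) can identify the effects of monetary policy in a structural vector autoregression (SVAR). The bound puts a kink in the reduced form. The coefficient on that kink, $\widetilde\beta$, equals the impact effect of policy when unconventional policy has no contemporaneous effect, and otherwise it partially identifies that effect. The rank condition asks that both regimes have positive probability. In that paper's U.S. sample the bound binds for 28 quarters, but those quarters form a single spell. Do they count as 28 observations, or as one?

The question arises because the shadow rate is latent. Near an entry or an exit, the data reveal something about its timing. Deep inside a spell they show only that it is below the bound. One can then re-date the unobserved shocks, which changes the kink and may leave the distribution of the observables intact. Feedback from the economy to future interest rates limits this freedom, because the feedback can be measured away from the bound. I show that an integer decides which force prevails. In a bivariate model it is a winding number.

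I work with stable Gaussian models of finite but unrestricted lag order. Long spells are generated by a known, gradually moving bound, such as arises from a fall in the neutral rate. There are three main results.

First, I give a finite-sample limit on information. Suppose two models have the same spectral density in each regime and the same long-run response to the bound. With $N$ spells, their Kullback–Leibler divergence is at most a constant times $N$, regardless of the sample size and the time spent at the bound. This order is exact when their kinks differ.

Second, I find all the kinks that such models can have. There is only one if the index is negative, and a convex program then estimates it consistently from a single long spell. Otherwise they fill a line segment, and no estimator is consistent when $N$ is fixed.

Third, I evaluate the index. Identification fails in a bivariate kinked model whose Taylor rule responds to current inflation. It holds for generic dynamic models with at least three variables.

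Existing results on this class of models do not address few spells. Aruoba, Mlikota, Schorfheide and Villalvazo (2022) and Ikeda, Li, Mavroeidis and Zanetti (2024) develop and apply the model. Duffy, Mavroeidis and Wycherley (2026) establish the asymptotics of maximum likelihood under ergodicity, where the number of spells grows with the sample. Duffy and Mavroeidis (2026) identify much more general nonlinear SVARs, given the entire transition density of fully observed variables. Nothing below contradicts those results. The contrast is with identification through exogenous breaks (Rigobon, 2003; Magnusson and Mavroeidis, 2014), where one break between two long regimes can suffice.

I borrow several ideas. Observational equivalence through Blaschke factors is familiar from Lippi and Reichlin (1994). The link between feedback and two-sided projections is due to Sims (1972). Geiger et al. (2015) study VARs with a permanently hidden component, using non-Gaussian shocks or the absence of feedback. That a negative winding number gives uniqueness in analytic approximation is classical (Adamjan, Arov and Krein, 1968; Poreda, 1972), as is the interpolation theory I use. The contributions here are the information bound for the censored likelihood with endogenous switching, and the reduction of identification at the ZLB to that theory.

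Section 2 gives a static example. Section 3 treats the general SVAR, and Section 4 applies the results to monetary policy models. Proofs are in the Appendix.

## 2. Simultaneous equations model

Let $\pi_t$ be inflation and $r_t$ the policy rate net of the neutral rate $r_t^n$, so that the ZLB reads $r_t\ge b_t:=-r^n_t$. The kinked model of Mavroeidis (2021, Section 2) is
$$
\pi_t=\beta r_t+\varepsilon_{1t},\qquad r_t=\max(\gamma\pi_t+\varepsilon_{2t},\,b_t),\qquad \beta<0<\gamma,
$$
with independent Gaussian shocks. Let $(u_{1t},u_{2t})$ be the values of $(\pi_t,r_t)$ in the absence of the bound. Write $u_{1t}=\delta u_{2t}+w_t$, with $w_t$ independent of $u_{2t}$. Then $\delta$ is the least squares slope in the unconstrained economy, and $g:=\delta-\beta>0$ is its simultaneity bias. The reduced form is
$$
s_t=\min(u_{2t}-b_t,0),\qquad r_t=u_{2t}-s_t,\qquad \pi_t=\delta r_t+w_t+gs_t .\tag{1}
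$$
Since $\pi_t=u_{1t}-\beta s_t$, the kink is $\widetilde\beta=\beta$.

For $|c|<1$, consider instead the following model with one lag of the shadow rate:
$$
s_t=\min(u_{2t}-b_t-cs_{t-1},0),\quad r_t=u_{2t}-(1+cL)s_t,\quad \pi_t=\delta r_t+w_t+g(c+L)s_t .\tag{2}
$$
Its kink is $\delta-gc$. Away from the bound it coincides with (1). Deep inside a spell with $b_t=b$, the two models give, respectively,
$$
\pi_t=\beta b+w_t+gu_{2t}\qquad\text{and}\qquad \pi_t=\beta b+w_t+g\,\frac{c+L}{1+cL}\,u_{2t}.
$$
The last filter has modulus one at every frequency, so these processes have the same distribution.

As $c$ varies, the kink covers the interval $(\delta-g,\delta+g)$. This interval is centred on the biased least squares slope and has the truth at one end. It contains zero exactly when $g^2>\delta^2$, that is, when the bound raises the variance of inflation. In the example of Mavroeidis (2021, Figure 1), where $\operatorname{var}(u_t)=I_2$ and $\widetilde\beta=-1/2$, the kink could be anywhere in $[-1/2,1/2)$.

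This calculation ignores entries and exits, whose dates are endogenous and informative. The next section accounts for them.

## 3. SVAR with few spells at the bound

Let $Y_t=(Y_{1t}',Y_{2t})'$ have dimension $k\ge2$. Let $Y_{2t}=\max(Y_{2t}^*,b_t)$, where $Y_{2t}^*$ is the shadow rate and $b_1,\dots,b_T$ are known constants. With $s_t:=Y^*_{2t}-Y_{2t}\le0$, the censored and kinked SVAR without intercepts is
$$
A(L)Y_t+a(L)s_t=\varepsilon_t,\qquad \varepsilon_t\sim \text{i.i.d. }N(0,I_k).\tag{3}
$$
Here $A=(A_1,A_2)$ is a real $k\times k$ matrix polynomial with last column $A_2$, and $a$ is a real vector polynomial. Only $Y_t$ is observed. The bound is inactive outside $1\le t\le T$, so $s_t=0$ there, and the process is stationary before date 1.

Define $(m',d)':=A^{-1}a$, with $d(z)=\sum_j d_jz^j$ scalar. The coherency condition of Mavroeidis (2021, Proposition 1) is $d(0)>0$. The scale of $s_t$ does not affect the observables, so I set $d(0)=1$. Let $Z_t:=A(L)^{-1}\varepsilon_t$ be the path of the economy without the bound. Then
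$$
Y_{1t}=Z_{1t}-m(L)s_t,\qquad Y_{2t}=Z_{2t}-d(L)s_t,\tag{4}
$$
$$
s_t=\min\Big(v_t-\sum_{j\ge1}d_js_{t-j},\,0\Big),\qquad v_t=Z_{2t}-b_t,\qquad 1\le t\le T.\tag{5}
$$

The parameter space $\Theta$ consists of all $\theta=(A,a)$, of any finite order, that are stable in the following sense:

1. Neither $\det A(z)$ nor $d(z)$ vanishes for $|z|\le1$.
2. For some $C$ and $\rho<1$, the solutions of the recursion in (5), started at zero with any two input sequences $v,v'$, satisfy $|s_t-s_t'|\le C\sum_{j=0}^{t-1}\rho^j|v_{t-j}-v'_{t-j}|$.

Condition 2 holds if $\sum_{j\ge1}|d_j|<1$. It also holds under the usual joint spectral radius condition, which makes the companion map a contraction in a suitable norm. It survives small changes in the coefficients, because the change in $d$ can be treated as a small feedback into the input.

I call $Q:=m/d$ the *dynamic kink*. Its leading coefficient $Q(0)$ is the kink $\widetilde\beta$. By (4), at every date,
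$$
W_t:=Y_{1t}-Q(L)Y_{2t}=Z_{1t}-Q(L)Z_{2t}.\tag{6}
$$
Write $G^\dagger(z):=G(1/z)'$. Omitting factors of $2\pi$, the spectral density of $Z_t$ is $F=(A^\dagger A)^{-1}$. Partition it conformably with $Y_t$, put $h:=F_{12}/F_{22}$, and define
$$
f_G:=(I,-G)F(I,-G)^\dagger=F_{11}-F_{22}hh^\dagger+F_{22}(h-G)(h-G)^\dagger .\tag{7}
$$
Then $f:=f_Q$ is the spectral density of $W_t$. It describes the fluctuations of $Y_{1t}$ deep inside a spell.

Say that $\theta,\theta^\circ\in\Theta$ are *equivalent within regimes*, written $\theta\sim\theta^\circ$, if
$$
F=F^\circ,\qquad f=f^\circ,\qquad Q(1)=Q^\circ(1).
$$

### 3.1 Information

An *$N$-spell design* consists of dates $1\le t_1<\dots<t_{2N}\le T$ and the path
$$
b_t=\pm\,2\log\big(1+\min_i|t-t_i|\big),
$$
with the plus sign on the intervals $[t_{2i-1},t_{2i}]$ and the minus sign elsewhere. Regimes remain endogenous, and each has positive probability at every date. However, the expected number of dates on which the regime disagrees with the sign of $b_t$ is $O(N)$ (Appendix A.1, Step 1).

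A *long-spell sequence* is a sequence of such designs, with $N$ fixed, in which the longest run of positive $b_t$ and the longest run of negative $b_t$ both grow without limit. The share of the sample spent at the bound can converge to any number in $(0,1)$.

Let $P_\theta$ be the law of $(Y_t)_{t\le T}$. Including the presample strengthens the negative results, and the estimators below do not use it.

**Proposition 1.** *Let $\theta\sim\theta^\circ$. There are constants $c,C>0$, depending only on $\theta$ and $\theta^\circ$, such that the following hold.*

*(i) For every $T$ and every path with $b_1\le0$ and $b_T\le0$,*
$$
\mathrm{KL}(P_\theta\|P_{\theta^\circ})\le C\,V(b),\qquad V(b):=\sum_{t=1}^Te^{-|b_t|}+\sum_{t=2}^T(\Delta b_t)^2 .
$$

*(ii) If $\widetilde\beta\ne\widetilde\beta^\circ$, then in every $N$-spell design*
$$
cN\le \mathrm{KL}(P_\theta\|P_{\theta^\circ})\le CN .
$$
*Under at least one of the two models, any estimator misses the kink by $\|\widetilde\beta-\widetilde\beta^\circ\|/2$ or more with probability at least $e^{-CN}/4$.*

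*Remarks.* 1. The first sum in $V(b)$ measures the time during which the regime is in doubt. The second measures exogenous variation in the bound. Time spent at the bound does not otherwise appear. With a constant bound, $V(b)$ is proportional to $T$.

2. The impossibility in (ii) persists if intercepts or the path of the neutral rate are unknown, since that only enlarges the parameter space.

### 3.2 Identification

Define
$$
\mathcal B:=\{Q^\circ(0):\theta^\circ\in\Theta,\ \theta^\circ\sim\theta\}.
$$
Along a long-spell sequence, Proposition 1 shows that no model equivalent to $\theta$ can be consistently rejected. Proposition 3 below shows that every other model can. So $\mathcal B$ is the sharp identified set for the kink.

The dynamic counterpart of the simultaneity bias is the rational vector function $g:=h-Q$. Its *order* at a point is the smallest order of vanishing of its entries there, with poles counted negatively. The *index* $\iota$ is the sum of these orders over the open unit disc. If $g\equiv0$, set $\iota=-\infty$.

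Let $H^\infty$ denote the bounded analytic functions on the disc, and call such a function *real* if its Taylor coefficients are real. Define the convex set
$$
\overline{\mathcal B}:=\{G(0):\ G\in (H^\infty)^{k-1}\text{ real},\ f_G\preceq f\text{ a.e. on the unit circle}\}.
$$

**Proposition 2.** *For every $\theta\in\Theta$, the closure of $\mathcal B$ is $\overline{\mathcal B}$.*

*(i) If $\iota<0$, then $\overline{\mathcal B}=\{\widetilde\beta\}$, and every $\theta^\circ\sim\theta$ has $Q^\circ=Q$.*

*(ii) If $\iota\ge0$, then $\overline{\mathcal B}$ is a compact line segment of positive length, and $\mathcal B$ contains its relative interior. The true kink is an endpoint if and only if $\iota=0$.*

*Remarks.* 1. Premultiplying (3) by an orthogonal matrix does not change $P_\theta$, and can make the first $k-1$ entries of $a(0)$ zero. This is the point-identifying restriction $A_{12}^*=0$ of Mavroeidis (2021, Proposition 3), under which the impact effect of policy equals the kink. Under that restriction, $\mathcal B$ is therefore the identified set for the causal effect itself.

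2. The equivalent models may have longer lags than $\theta$, although one lag sufficed in (2). Knowing the exact lag order, or excluding latent lags, can shrink $\mathcal B$. When $\iota\ge0$, any consistent estimator must rely on some such additional restriction.

3. The dynamics of the shadow rate are never identified, whatever $k$ and $\iota$. For every $\theta$ and $c\in(-1,1)$ there is an equivalent model with the same $A$ and $Q$ and with $d_1^\circ=c$ (Appendix A.2, Step 1). Varying $c$ varies the coefficient on the lagged shadow rate in the reduced-form interest rate equation. By Proposition 1(i), that coefficient has no consistent estimator along a long-spell sequence.

### 3.3 Estimation

The set $\overline{\mathcal B}$ is defined by an inequality, so the kink can be estimated by convex optimization, without choosing a lag order or filtering the shadow rate. Given estimates $\widehat F\succ0$ and $\widehat f$, let $\widehat Q$ minimize
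$$
\max_{|z|=1}\ \lambda_{\max}\big\{(I,-G)\widehat F(I,-G)^\dagger-\widehat f\,\big\}\tag{8}
$$
to within $1/T$ over real vector polynomials $G$.

**Proposition 3.** *Fix a long-spell sequence. There are estimators of $F$, $f$ and $Q(1)$ that are consistent under every $\theta\in\Theta$, the first two uniformly over frequencies. With these estimators in (8), the distance from $\widehat Q(0)$ to $\overline{\mathcal B}$ tends to zero in probability. In particular, $\widehat Q(0)$ is consistent for $\widetilde\beta$ whenever $\iota<0$, even if $N=1$.*

## 4. Application

I now compute the index in the leading cases. Say that there is *feedback* if lags of $Y_{1t}$ enter the reduced-form equation for the shadow rate, that is, if the last row of $A(0)^{-1}A_1(z)$ is not identically zero. A *kinked* SVAR has constant $a=(0,\dots,0,a_k)'$, so the shadow rate has no effect at any horizon. Let $A_{21}$ be the last row of $A_1$, which gives the response of the policy rule to $Y_{1t}$.

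**Proposition 4.** *Let $\theta\in\Theta$ have order at most $p$, where $p\ge1$.*

*(i) If $k=2$ and $A_1^\dagger a$ has no zero on the unit circle, then $\iota$ is its winding number around the origin. In a kinked SVAR, this is minus the number of zeros of $A_{21}$ in the disc.*

*(ii) If $k=2$ and $f>F_{11}$ at every frequency, then $\mathcal B$ contains a neighbourhood of zero.*

*(iii) For any $k$, if there is no feedback and $g\not\equiv0$, then $\iota\ge0$.*

*(iv) If there is feedback and the entries of the polynomial $z^pA_1^\dagger a$ have no common zero in the disc, then $\iota<0$. For $k\ge3$, both conditions hold outside a proper algebraic subset of the coefficients of order $p$.*

Consider a bivariate kinked SVAR with arbitrary stable private-sector dynamics. Suppose its policy rule responds to $\gamma_0\pi_t+\gamma_1\pi_{t-1}$ and to lags of the interest rate. By (i), one spell identifies the kink if $|\gamma_1|>|\gamma_0|$, and it does not if $|\gamma_1|<|\gamma_0|$. The second case includes the standard Taylor rule with smoothing. Winding numbers are locally constant, so the failure persists under small changes in all the coefficients.

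Part (ii) concerns economies in which the bound raises volatility at all frequencies. A fixed number of spells then cannot sign the kink. Nor can it exclude a zero kink, which means $a(0)=A_2(0)$: shadow and actual rates have the same impact effects. So full efficacy of unconventional policy on impact cannot be ruled out, even though the data show that the bound matters.

Part (iv) is favourable to three-variable applications such as the one in Mavroeidis (2021). Under its conditions, one long spell and one long unconstrained period reveal both $\widetilde\beta$ and the innovation variance, which are the inputs to that paper's bounds on efficacy. This is a statement about consistency. I have not evaluated the index at that paper's estimates, and the result does not say that 28 quarters give precise estimates.

## 5. Conclusion

In a stable Gaussian SVAR with unknown lag order, the number of observations at the ZLB need not measure how informative the bound is. With few long spells, the kink can be learned exactly when the index is negative. Otherwise, information that separates the points of the identified segment accumulates with the number of spells, and longer spells cannot substitute for more of them. I have not derived rates of convergence or confidence sets that are uniformly valid near the boundary between the two cases.

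## Appendix A. Proofs

### A.1 Proof of Proposition 1

Since $F=F^\circ$, the matrix $A^\circ A^{-1}$ is unitary on the circle. It and its inverse are analytic on the closed disc, so it is a constant orthogonal matrix. After rotating $\theta^\circ$, I may assume $A^\circ=A$. Let $p\ge1$ bound all lag orders. Probabilities are computed under $\theta$.

Let $D_t=1\{s_t<0\}$ and $S=\{t:D_t=1\}$. Almost surely, $S$ is the observed set of dates at the bound. A *switch* is a date $\tau$ with $D_\tau\ne D_{\tau-1}$. For notation only, put $b_t=b_1$ for $t<1$ and $b_t=b_T$ for $t>T$. Write $b_t^+=\max(b_t,0)$.

A *filter* is a real rational matrix function with no poles on the circle, acting through its two-sided Laurent series. Only finitely many occur below. Fix $\rho<1$ so close to one that their coefficients, the weights in stability condition 2, and the decay in (13) are all $O(\rho^{4|j|})$. Constants in $O(\cdot)$ are nonrandom and depend only on $\theta$ and $\theta^\circ$.

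*Step 1: dates near the boundary.* Define
$$
\eta_t=\eta_t^\varepsilon+\eta_t^b,\qquad \eta_t^\varepsilon=1+\sum_{j\in\mathbb Z}\rho^{|j|}\|\varepsilon_{t-j}\|,\qquad \eta^b_t=\sum_{j\in\mathbb Z}\rho^{|j|}|\Delta b_{t-j}| .
$$
Both $\eta_{t+j}$ and $|b_{t+j}-b_t|$ are at most $\rho^{-|j|}\eta_t$. Hence a filter $G$ maps $O(\eta_t)$ sequences to $O(\eta_t)$ sequences, and $G(L)b_t^+=G(1)b_t^++O(\eta_t)$.

We have $d(1)>0$, because $d(0)=1$ and $d$ has no zero in $[0,1]$. The sequence $s_t'=-b_t^+/d(1)$ solves the recursion in (5) with input
$$
v_t'=d(L)s_t'+\max(-b_t,0)=-b_t+O(\eta_t).
$$
Since $Z_t=O(\eta_t)$, stability and (4) give, for all $t$,
$$
s_t=-\frac{b_t^+}{d(1)}+O(\eta_t),\qquad Y_t=\binom{Q(1)}{1}b_t^++O(\eta_t).\tag{9}
$$

Call $t\in\{1,\dots,T+1\}$ *shallow* if $|b_t|\le K\eta_t$, and *deep* otherwise. Here $K$ is a large constant. There are three cases in which $|b_t|=O(\eta_t)$:

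- $D_t=0$ and $b_t>0$, by the first part of (9);
- $D_t=1$ and $b_t\le0$, by the second part, since then $Y_{2t}=b_t$;
- $1\{b_t>0\}\ne1\{b_{t-1}>0\}$, since then $|b_t|\le|\Delta b_t|$.

So for large $K$, every date with $D_t\ne1\{b_t>0\}$ is shallow, and so is every switch.

Put $\mathcal E=\sum_{t\text{ shallow}}\eta_t^2$, which bounds the number of shallow dates. Considering separately $\eta_t^b\ge\eta_t^\varepsilon$ and $\eta_t^b<\eta_t^\varepsilon$ gives
$$
\eta_t^2\,1\{|b_t|\le K\eta_t\}\le4(\eta_t^b)^2+4(\eta_t^\varepsilon)^2e^{2K\eta_t^\varepsilon}e^{-|b_t|}.
$$
The variable $\eta_t^\varepsilon$ has all exponential moments, and $\sum_t(\eta_t^b)^2\le C\sum_t(\Delta b_t)^2$ by Young's inequality. Therefore
$$
E\,\mathcal E\le C\,V(b).\tag{10}
$$

Let $U,\bar U$ be filtered versions of $Y$. By (9), $\|U_{\tau+j}\|\le C\rho^{-|j|}\eta_\tau$ whenever $\tau$ is shallow, and likewise for $\bar U$. This yields a summation-by-parts formula:
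$$
\sum_{t\in S}U_t'\,G(L)\bar U_t=\sum_{t\in S}\big(G^\dagger(L)U_t\big)'\bar U_t+O(\mathcal E).\tag{11}
$$
Indeed, the two sums differ by $\sum_j\sum_t(D_t-D_{t-j})U_t'G_j\bar U_{t-j}$. A term is nonzero only if a switch $\tau$ lies between $t-j$ and $t$. For given $\tau$ and $j$ there are at most $|j|$ such terms, each $O(\rho^{2|j|}\eta_\tau^2)$.

*Step 2: the likelihood.* The presample has the same law under both models, so condition on it. Adjoin the unconstrained observations $T+1,\dots,T+p$, which cannot reduce the divergence.

Given $S$, the map from $(Y_{1t},Y_{2t}^*)_t$ to $(\varepsilon_t)_t$ is block triangular. Its diagonal blocks are $A(0)$ or $(A_1(0),a(0))$, and both have determinant $\det A(0)$ because $d(0)=1$. Put $e_t=A(L)Y_t$. Up to a factor common to the two models, the likelihood is
$$
\int_{(-\infty,0]^S}\exp\Big(-\tfrac12\sum_{t=1}^{T+p}\|e_t+a(L)x_t\|^2\Big)\,dx,
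$$
where $x_t=0$ for $t\notin S$.

Let $H=a^\dagger a$, which is positive on the circle, and let $H_S=(H_{t-u})_{t,u\in S}$ be the matrix of its Laurent coefficients. Define
$$
n_t=a^\dagger(L)e_t,\qquad q=n_S'H_S^{-1}n_S,\qquad \mu=-H_S^{-1}n_S .
$$
Let $\Pi$ be the probability that a $N(\mu,H_S^{-1})$ vector is nonpositive. Completing the square, the likelihood is a common factor times $(\det H_S)^{-1/2}e^{q/2}\Pi$. Since $\Pi\le1$, the log-likelihood ratio is at most
$$
\tfrac12\log\frac{\det H_S^\circ}{\det H_S}+\tfrac12(q-q^\circ)-\log\Pi^\circ.\tag{12}
$$

The eigenvalues of $H_S$ lie between $\min H$ and $\max H$, and its entries vanish for $|t-u|>p$. Expanding the inverse in powers of $I-H_S/\max H$ gives the standard decay bound (cf. Demko, Moss and Smith, 1984)
$$
|(H_S^{-1})_{tu}|\le C\rho^{4|t-u|},\tag{13}
$$
uniformly in $S$. The same holds for $H_S^\circ$.

I need two identities. Let $M=(A_1,a)$, so that $\det M=d\det A$. The first $k-1$ rows of $M^{-1}$ are $J=(I,-Q)A^{-1}$, and they satisfy $Ja=0$ and $JJ^\dagger=f$. Thus $f$ is the leading block of $(M^\dagger M)^{-1}$. On the circle, the orthogonal projections $aH^{-1}a^\dagger$ and $J^\dagger f^{-1}J$ sum to $I_k$. It follows that
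$$
\det f=\frac{H}{|d\det A|^2},\qquad A^\dagger aH^{-1}a^\dagger A=A^\dagger A-(I,-Q)^\dagger f^{-1}(I,-Q).\tag{14}
$$

*Step 3: the determinants.* The matrix $H_S$ is the covariance matrix, at the dates in $S$, of an invertible moving average with spectral density $H$. Its innovation variance $\varsigma^2$ satisfies $\log\varsigma^2=\int\log H$, where $\int$ denotes the average over the circle.

Now $\det H_S$ is a product of successive prediction error variances. At the $j$th date of a run of consecutive dates in $S$, that variance is at least $\varsigma^2$. Truncating the autoregressive representation shows that it is at most $\varsigma^2(1+C\rho^j)$. Each run begins with a switch, so
$$
\log\det H_S=|S|\int\log H+O(\mathcal E).
$$
Jensen's formula gives $\int\log|d|=0$. By (14), $\int\log H$ is then the same in both models. The first term of (12) is therefore $O(\mathcal E)$.

*Step 4: the quadratic forms.* Let $\nu_t=H(L)^{-1}n_t$. Then $n_S=H_S\nu_S+\zeta$, where $\zeta_t=\sum_{u\notin S}H_{t-u}\nu_u$ vanishes unless $t$ is within $p$ dates of a switch. Hence
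$$
q=\nu_S'n_S+\zeta'\nu_S+\zeta'H_S^{-1}\zeta=\sum_{t\in S}\nu_tn_t+O(\mathcal E).
$$
Apply (11) and (14) to both models. The terms in $A^\dagger A$ cancel, leaving
$$
q-q^\circ=\sum_{t\in S}\big\{W_t^{\circ\prime}f(L)^{-1}W_t^\circ-W_t'f(L)^{-1}W_t\big\}+O(\mathcal E),
$$
where $W_t^\circ=Y_{1t}-Q^\circ(L)Y_{2t}$.

Because $Q(1)=Q^\circ(1)$, the function $R=(Q-Q^\circ)/(1-z)$ is a filter, and $W_t^\circ=W_t+R(L)\Delta Y_{2t}$. Using (11) again,
$$
q-q^\circ=\sum_{t\in S}\xi_t\,\Delta Y_{2t}+\sum_{t\in S}\sum_jG_j\,\Delta Y_{2t}\,\Delta Y_{2,t-j}+O(\mathcal E),
$$
with $\xi_t=2R^\dagger(L)f(L)^{-1}W_t$ and $G=R^\dagger f^{-1}R$.

If $t\in S$ is not a switch, then $\Delta Y_{2t}=\Delta b_t$. So the first sum equals $\sum_{t:\,b_t>0}\xi_t\Delta b_t+O(\mathcal E)$, since the summands differ only at shallow dates. The weights in this last sum are nonrandom, and $E\xi_t=0$ by (6).

In the second sum, the terms with a switch in the closed interval between $t-j$ and $t$ total $O(\mathcal E)$, as in the proof of (11). In all other terms, both differences of $Y_2$ equal those of $b$. Those terms total at most $\sum_j|G_j|\sum_t(\Delta b_t)^2$. By (10), $E(q-q^\circ)\le CV(b)$.

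*Step 5: the censoring probability.* Put $x_t=-D_tb_t^+/d^\circ(1)$. By (9), $D_tb_t^+=b_t^++O(\eta_t)$. Also, $Q(1)=Q^\circ(1)$ implies $A(1)(Q(1)',1)'=a^\circ(1)/d^\circ(1)$. Together with (9), these give
$$
e_t+a^\circ(L)x_t=O(\eta_t).
$$
Applying $a^{\circ\dagger}(L)$ shows that the entries of $n_S^\circ+H_S^\circ x_S$ are $O(\eta_t)$. By (13),
$$
\mu_t^\circ=-b_t^+/d^\circ(1)+O(\eta_t),\qquad t\in S,
$$
with a constant that does not depend on $K$. For large $K$, therefore, $\mu_t^\circ\le-b_t/(2d^\circ(1))\le-1$ at deep dates of $S$. At shallow dates, $\mu^\circ_t=O(\eta_t)$.

Let $\bar\mu_t$ equal $\mu_t^\circ$ at deep dates and $-1$ at shallow dates, and put $y=\bar\mu-\mu^\circ$. Then $y'H_S^\circ y=O(\mathcal E)$. The nonpositive orthant contains $\bar\mu+\mathcal C$, where $\mathcal C$ is the symmetric box with half-widths $|\bar\mu_t|$. For $X\sim N(0,(H_S^\circ)^{-1})$,
$$
\Pi^\circ\ge\Pr(X\in y+\mathcal C)\ge e^{-y'H_S^\circ y/2}\Pr(X\in\mathcal C)\ge e^{-y'H_S^\circ y/2}\prod_{t\in S}\Pr(|X_t|\le|\bar\mu_t|).
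$$
The second inequality follows from Jensen's inequality and the symmetry of $\mathcal C$. The third is the inequality of Šidák (1967), which holds for any centred Gaussian vector and symmetric box.

The variances of the $X_t$ are at most $1/\min H^\circ$. So minus the logarithm of each factor is $O(1)$ at shallow dates, and $O(e^{-cb_t^2})=O(e^{-|b_t|})$ at deep dates. Hence $E(-\log\Pi^\circ)\le CV(b)$. With (12) and Steps 3 and 4, this proves (i).

*Step 6: part (ii).* In an $N$-spell design, at most $4N$ dates are at any given distance $j$ from the nearest $t_i$. Each contributes $O((1+j)^{-2})$ to $V(b)$, so $V(b)=O(N)$. This gives the upper bound.

For any laws $P,P'$ and event $\mathcal A$, we have $P(\mathcal A)+P'(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Tsybakov, 2009, Lemma 2.6). Taking $\mathcal A$ to be the event that the estimator misses $\widetilde\beta$ by at least $\|\widetilde\beta-\widetilde\beta^\circ\|/2$ proves the claim about estimators.

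For the lower bound, fix $t=t_i$, so that $b_t=0$, and let $t'=\max(t-p-1,0)$. The values of $b$ within $2p+1$ dates of $t$ are uniformly bounded, and so are all the $E\eta_u$. By (9), the last $p$ values of $(Y,s)$ at date $t'$ lie in a fixed ball with probability at least $1/2$. Given this, the Gaussian shocks keep $Y_u$ in a fixed bounded set above the bound for $t'<u<t$, with probability bounded away from zero.

On such a history all latent lags vanish. Both models then predict
$$
Y_{2t}=\max(w_2+u_2,0),\qquad Y_{1t}=w_1+u_1-\widetilde\beta\min(w_2+u_2,0),
$$
with the same bounded $w$ and the same Gaussian law for $u$, but with different kinks. The two predictive laws have different means. Their divergence is thus a positive, lower semicontinuous function of $w_2$, and is bounded away from zero on compact sets. The chain rule, summed over the $2N$ dates $t_i$, gives $\mathrm{KL}\ge cN$. ∎

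### A.2 Proof of Proposition 2

I use the classical Pick–Carathéodory theorem in the following form (Sarason, 1967; Garnett, 2007, Chapters I and IV). If $B$ is a Blaschke product of finite degree $n\ge1$ and $u\in H^\infty$, then $u+BH^\infty$ has a unique element of least supremum norm. That element is a constant times a Blaschke product of degree less than $n$. By uniqueness, it is real if $u$ and $B$ are real.

The theorem has the following consequence for finite Blaschke products $B$ and $B'$.

**(P)** If $\deg B'\ge\deg B$, then $B'+BH^\infty$ contains a function of norm less than one. If $\deg B'<\deg B$, then $B'$ is its only element of norm at most one.

The first claim holds because $B'$ cannot be the minimizer; it is trivial if $B$ is constant. For the second, let $\|\sigma\|_\infty\le1$ and $\sigma\ne B'$. By Rouché's theorem, $B'-r\sigma$ has $\deg B'$ zeros in the disc for $0<r<1$. By Hurwitz's theorem, $B'-\sigma$ has at most that many, so it is not divisible by $B$.

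*Step 1: every stable rational function is a dynamic kink.* Let $G$ be real and rational with no poles in the closed disc. Write $G=\psi/\varphi$ with polynomial $\psi$ and scalar polynomial $\varphi$, where $\varphi(0)=1$ and $\varphi$ has no zeros in the closed disc. Fix $|c|<1$, and let $\ell$ be a Taylor polynomial of $(1+cz)/\varphi$. Set
$$
d^\circ=\varphi\ell,\qquad m^\circ=\psi\ell,\qquad a^\circ=A\,(m^{\circ\prime},d^\circ)' .
$$
If $\ell$ is long enough, then $d_0^\circ=1$, $d_1^\circ=c$ and $\sum_{j\ge1}|d_j^\circ|<1$. So $(A,a^\circ)\in\Theta$, and its dynamic kink is $G$. Hence $\mathcal B$ is the set of values $G(0)$ of such functions with $f_G=f$ and $G(1)=Q(1)$. In particular, $\mathcal B\subset\overline{\mathcal B}$.

*Step 2: reduction to interpolation.* By (7), $f_G\preceq f$ holds if and only if $h-G=\omega g$ on the circle for a scalar $\omega$ with $|\omega|\le1$. If $g\equiv0$, this forces $G=Q$, and the proof is complete.

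Otherwise write $g=(B_0/B_\infty)g_0$. Here $B_0$ and $B_\infty$ are the real finite Blaschke products that carry the zeros and the poles of $g$ in the open disc. The rational vector $g_0$ has no poles in the closed disc and no zeros in the open disc, and $\iota=\deg B_0-\deg B_\infty$.

Let $\Sigma$ be the set of real functions in $B_0+B_\infty H^\infty$ of norm at most one. I claim that the real bounded analytic solutions of $f_G\preceq f$ are exactly
$$
G=Q-\frac{\sigma-B_0}{B_\infty}\,g_0,\qquad\sigma\in\Sigma.\tag{15}
$$
For such $G$ we have $h-G=\sigma g_0/B_\infty$. So $f_G\preceq f$, with equality if $|\sigma|=1$ on the circle.

Conversely, let $G$ be a solution. The function
$$
U=B_\infty(h-G)=B_0g_0+B_\infty(Q-G)
$$
is bounded and analytic. On the circle it equals $\sigma g_0$, where $\sigma=\omega B_0$. By Bézout's identity there is a real polynomial row vector $\ell$ such that the rational function $\ell g_0$ has no zeros in the open disc. It is therefore outer. Smirnov's maximum principle states that the ratio of an $H^\infty$ function to an outer function is bounded in the disc by its essential supremum on the circle. So $\sigma=\ell U/(\ell g_0)$ is real and analytic, with norm at most one. Then $(\sigma-B_0)g_0=B_\infty(Q-G)$ throughout the disc. As $g_0$ has no zeros there, $B_\infty$ divides $\sigma-B_0$. This proves (15).

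Let $\chi(\sigma)$ be the value of $(\sigma-B_0)/B_\infty$ at zero. By convexity and Montel's theorem, $\mathcal J=\chi(\Sigma)$ is a compact interval containing zero. By (15),
$$
\overline{\mathcal B}=\widetilde\beta-g_0(0)\mathcal J,\qquad g_0(0)\ne0 .
$$

*Step 3: the interval.* If $\iota<0$, then (P) gives $\Sigma=\{B_0\}$, which proves (i).

If $\iota\ge0$, then (P) gives a function $\sigma_0\in\Sigma$ of norm less than one. Any value of $\chi$ attained with norm less than one is interior to $\mathcal J$, because small multiples of $B_\infty$ can be added. So $\mathcal J$ has positive length. Conversely, every interior value is attained with norm less than one, by mixing $\sigma_0$ with a function that attains an endpoint.

The functions with $\chi=0$ are those in $B_0+zB_\infty H^\infty$. By (P), zero is interior to $\mathcal J$ if and only if $\iota\ge1$.

*Step 4: interior points belong to $\mathcal B$.* Take $\sigma_1\in\Sigma$ of norm less than one. Put $B=zB_\infty$ and $n=\deg B$. For real $t$, consider the least norm in $\sigma_1+tB+zBH^\infty$. It is continuous in $t$, is below one at $t=0$, and diverges as $|t|\to\infty$. So it equals one at some $t_-<0$ and some $t_+>0$.

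The corresponding minimizers $\sigma_\pm$ are distinct real Blaschke products of degrees $n_\pm\le n$. Both lie in $\sigma_1+BH^\infty$, so $\chi(\sigma_\pm)=\chi(\sigma_1)$. Write
$$
\sigma_\pm(z)=\epsilon_\pm\, z^{n_\pm}\varphi_\pm(1/z)/\varphi_\pm(z),
$$
where $\epsilon_\pm\in\{-1,1\}$ and the real polynomials $\varphi_\pm$ have no zeros in the closed disc.

The nonzero polynomial $P=(\sigma_+-\sigma_-)\varphi_+\varphi_-$ satisfies $z^{n_++n_-}P(1/z)=-\epsilon_+\epsilon_-P(z)$. Counting zeros at infinity, it has $n_++n_-\le2n$ zeros, symmetric under $z\mapsto1/z$. The $n$ zeros of $B$ are among them, so none lies on the circle. Hence $\sigma_+(1)\ne\sigma_-(1)$. Both values are $\pm1$, so one of them equals $B_0(1)$.

For that choice, the function $G$ in (15) is real and rational with no poles in the closed disc, and it satisfies $f_G=f$ and $G(1)=Q(1)$. By Step 1, $G(0)\in\mathcal B$. ∎

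### A.3 Proof of Proposition 3

Take the longest run of positive $b_t$, or of negative $b_t$, and let $n\to\infty$ be its length. On its central half, $e^{-|b_t|}=O(n^{-2})$ and $|\Delta b_t|=O(n^{-1})$. Step 1 of Appendix A.1 uses only the stability of $\theta$. Since $\Delta b$ is bounded, it gives $\Pr(t\text{ shallow})\le Ce^{-|b_t|}$. With probability tending to one, therefore, $D_t=1\{b_t>0\}$ throughout the central half.

Let $\mathcal I$ consist of the central $w=\lfloor n^{1/3}\rfloor$ dates, and fix $t_0\in\mathcal I$. For $t\in\mathcal I$ and $j\ge0$, (9) gives $E|s_{t-j}|+E|Y_{2,t-j}|=O(\log n+j)$. So dates before the central half make exponentially small contributions to (4) and (6). Uniformly over $t\in\mathcal I$,
$$
Y_t=Z_t+O_p(w^{-2})\quad\text{in the negative run},
$$
$$
Y_{1t}=W_t+Q(1)b_{t_0}+O_p(w^{-2})\quad\text{in the positive run}.
$$
In the positive run $b_{t_0}\to\infty$, so $Y_{1t_0}/b_{t_0}$ is consistent for $Q(1)$.

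Define $\widehat F$ and $\widehat f$ as the Fourier sums, up to lag $w^{1/4}$, of the demeaned sample autocovariances of $Y_t$ and $Y_{1t}$ on the respective windows. The processes $Z$ and $W$ are stationary and Gaussian, with geometrically decaying autocovariances. Their sample autocovariances have mean absolute error $O(w^{-1/2})$, uniformly over these lags. The errors in $\widehat F$ and $\widehat f$ are thus $O_p(w^{-1/4})$, uniformly on the circle.

Since $Q$ is a uniform limit of polynomials, the value of (8) at $\widehat Q$ is at most $o_p(1)$. With probability tending to one, $\widehat F\succeq cI$ for some fixed $c>0$, which bounds $\|\widehat Q\|_\infty$. It follows that $f_{\widehat Q}\preceq f+o_p(1)I$.

Finally, consider any real polynomials $G_j$ with $f_{G_j}\preceq f+\epsilon_jI$ and $\epsilon_j\to0$. They are uniformly bounded, so every subsequence has a further subsequence that converges weakly in the Hardy space $H^2$. Each set $\{G:f_G\preceq f+\epsilon I\}$ is convex and closed in $H^2$, and hence weakly closed. Any weak limit therefore satisfies $f_G\preceq f$, and in particular is bounded. Evaluation at zero is weakly continuous, so the distance from $G_j(0)$ to $\overline{\mathcal B}$ tends to zero. ∎

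### A.4 Proof of Proposition 4

The upper right block of $A^\dagger AF=I$ gives $A_1^\dagger(A_1h+A_2)=0$. Since $a/d=A_1Q+A_2$,
$$
d\,A_1^\dagger A_1\,g=-A_1^\dagger a.\tag{16}
$$

(i) When $k=2$, the scalar $A_1^\dagger A_1$ is positive on the circle, and $d$ has winding number zero. The first claim follows from (16) and the argument principle. In a kinked SVAR, $A_1^\dagger a=a_2A_{21}(1/z)$, which gives the second.

(ii) For all small constants $G$, $f_G$ is uniformly close to $F_{11}$, so $f_G<f$. Thus $\overline{\mathcal B}$ contains a neighbourhood of zero. By Proposition 2, so does $\mathcal B$.

(iii) Any constant row vector that annihilates $A_1(0)$ is proportional to the last row of $A(0)^{-1}$. So feedback is absent if and only if some nonzero constant row vector annihilates $A_1(z)$ for all $z$. In that case, rotate the equations so that $A$ is block upper triangular, with upper blocks $A_{11}$ and $A_{12}$. Then $h=-A_{11}^{-1}A_{12}$ has no poles in the disc. Neither does $g$, so $\iota\ge0$.

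(iv) Multiply (16) by $z^p$. The matrix $z^pA_1^\dagger A_1$ is a polynomial, so a zero of $g$ in the disc would be a common zero of the entries of $z^pA_1^\dagger a$. Hence $g$ has no zeros there, and it remains to show that it has a pole.

Suppose it has none. Then $v=A_1h+A_2$ is analytic on the closed disc, and $A_1^\dagger v=0$. The last row $\ell$ of $A^{-1}$ satisfies $\ell A_1=0$ and $\ell v=1$, so $\ell=v^\dagger/(v^\dagger v)$. Factor $v^\dagger v=\varphi^\dagger\varphi$, where $\varphi$ is real and rational with no zeros or poles in the closed disc. Then $\varphi\ell=(v/\varphi)^\dagger$. The left side has no poles in the closed disc, and the right side has none outside it, including at infinity. So $\varphi\ell$ is a nonzero constant row vector that annihilates $A_1$. This contradicts feedback, so $\iota<0$.

The absence of feedback is a nontrivial polynomial restriction on the coefficients when $p\ge1$. For $k\ge3$, a common zero requires the resultant of the first two entries of $z^pA_1^\dagger a$, viewed as polynomials of formal degree $2p$, to vanish. This resultant is not identically zero in the coefficients. To see this, let $\mathbf e_1,\mathbf e_2$ be coordinate vectors, take the first two columns of $A_1$ to be $z^p\mathbf e_1$ and $\mathbf e_2$, and take $a=\mathbf e_1+z^p\mathbf e_2$. The two entries are then $1$ and $z^{2p}$. Both restrictions are invariant to the scale of $a$, so the normalization $d(0)=1$ does not affect the conclusion. ∎
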